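\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\title{Optimality of periodic extremals in the sub-Finsler Engel and Martinet problems with an arbitrary convex set of controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study global optimality in the sub-Finsler problem on the Engel group, where the control ranges over an arbitrary plane convex compact set $\Omega$ with the origin in its interior. Extremals of this problem are governed by a generalized pendulum. We prove that a periodic extremal is optimal during a whole period if and only if the pendulum either rotates, or oscillates with energy at most $E_*$. Here $E_*$ is the maximum point of an Abel integral of the width of the polar set. For these extremals the cut time equals the period, apart from two degenerate cases in which it is also computed. The proof rests on the exact solution of an isoperimetric problem of step three. In Martinet's problem, a periodic extremal starting on the singular plane has cut time equal to half of its period, unless its control stays on one edge of $\Omega$. Finally, among sets with $C^2$ boundary of positive curvature, only ellipses centered at the origin make the cut time of every Engel extremal independent of the point where it is started.
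\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^2$ be convex and compact, and let the origin be an interior point of $\Omega$. No symmetry or smoothness is assumed. We consider three time-optimal problems with control $u=(u_1,u_2)\in\Omega$.

\begin{enumerate}
\item Martinet's problem:
\[
\dot x=u_1,\quad \dot y=u_2,\quad \dot w=-\tfrac12y^2u_1.
\]
\item The problem on the Engel group:
\[
\dot x=u_1,\quad \dot y=u_2,\quad \dot z=\tfrac12(xu_2-yu_1),\quad \dot w=-\tfrac12y^2u_1.
\]
\item The problem on the Cartan group, in which the equation $\dot v=\frac12x^2u_2$ is added to the previous system.
\end{enumerate}

These are the basic sub-Finsler problems of step three. Sets other than a disc are unavoidable in applications. For instance, by Pansu's theorem \cite{Pansu}, the asymptotic cones of word metrics on the discrete Engel group are given by problem 2 with various polygons $\Omega$. The main question about an extremal is its \emph{cut time} $\tcut$, the supremum of those $t$ for which it is optimal on $[0,t]$.

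In step two, on the Heisenberg group, the answer for general $\Omega$ comes from Busemann's isoperimetric inequality \cite{Busemann}; see \cite{Berestovskii}. In step three the case of a disc is solved: see \cite{ABCK} for problem 1, \cite{AS15,AS17} for problem 2, and \cite{AH} for problem 3. These solutions depend on explicit computations with elliptic functions. For squares, bounds on the number of switchings were obtained in \cite{BBLS,AS19,ALS}, and the Martinet spheres were described in \cite{BBLS}. For general $\Omega$, Lokutsievskiy \cite{Lok} introduced convex trigonometry and reduced Pontryagin's maximum principle in all three problems to the generalized pendulum
\begin{equation}\label{eq:pendulum}
\ddot\theta^\circ=2\lambda\sin_\Omega\theta,
\qquad
E=\frac{(\dot\theta^\circ)^2}{4\lambda}+\cos_{\Omega^\circ}\theta^\circ=\mathrm{const},
\end{equation}
leaving optimality aside. The extremals were also computed by Berestovskii and Zubareva \cite{BZ}. Apart from lifts of Heisenberg geodesics, we know of no earlier determination of finite cut times on the Engel group for a set other than an ellipse.

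We show that optimality over a period is controlled by one function of one variable. Normalize $\lambda>0$, let $[p_-,p_+]$ be the projection of the polar set $\Omega^\circ$ to the first axis, and put
\begin{equation}\label{eq:I}
I(E)=\iint_{\Omega^\circ\cap\{p<E\}}\frac{dp\,dq}{\sqrt{E-p}}.
\end{equation}
This function has a unique maximum point $E_*$ on $[p_-,p_+]$. The pendulum oscillates if $p_-<E<p_+$ and rotates if $E>p_+$. Our main result, Theorem~\ref{thm:Engel}, says that a periodic extremal on the Engel group is optimal during its whole period $T$ exactly when it is a rotation or an oscillation with $E\le E_*$. For such an extremal $\tcut=T$, with two explicit exceptions: controls that stay on one edge of $\Omega$, and certain rotations for triangles. In Martinet's problem, periodic extremals that start on the plane $y=0$ have $\tcut=T/2$, unless the control stays on one edge (Theorem~\ref{thm:Martinet}).

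The proofs of optimality use neither conjugate points nor the exponential map. We solve an isoperimetric problem (Theorem~\ref{thm:iso}) in which $I$ plays the part that the area of $\Omega^\circ$ plays in Busemann's inequality. The starting point is a Hamilton--Jacobi calibration defined in a strip. In the sub-Riemannian case it was used by Bravo-Doddoli and Montgomery \cite{BDM} to exclude competitors that stay in the strip. Here the calibration is fitted to each competitor, and the resulting bounds are compared by convexity.

Oscillations with $E>E_*$ behave differently. Suppose that $\partial\Omega$ is $C^2$ with positive curvature. For a fixed generic initial angle we find their cut time when $E$ is close to $E_*$ (Theorem~\ref{thm:near}). It follows that, in this class of sets, the independence of the cut time from the starting point characterizes sub-Riemannian structures (Theorem~\ref{thm:rigidity}). We also give a parallelogram for which the cut locus leaves the set $\{yz=0\}$, which contains it in the sub-Riemannian case. We do not determine the cut time of all oscillations with $E>E_*$. The separatrix level $E=p_+$ is treated only for $C^2$ boundaries of positive curvature.

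\section{Periodic extremals}

We work with projections of trajectories to the plane $(x,y)$. Put $\|u\|=\max_{h\in\Omega^\circ}\langle h,u\rangle$. For a Lipschitz plane curve $\gamma$ and a polynomial $P$ let
\[
\ell(\gamma)=\int\|\dot\gamma\|\,dt,\qquad m_\gamma(P)=\int_\gamma P(y)\,dx.
\]
The numbers $m_\gamma(P)$ are the \emph{moments} of $\gamma$. Note that $dz=\frac12d(xy)-y\,dx$. So a curve parametrized by length is optimal on the Engel group if and only if it is a shortest curve with the given ends and the given moments of degree at most two. This property is invariant under translations of the plane. In Martinet's problem only the ends and the moments of $1$ and $y^2$ are prescribed.

We call values of $y$ \emph{levels}, and segments parallel to the $x$-axis \emph{level segments}. A \emph{loop} is a curve whose ends lie on the same level. A loop can be restarted at any of its points without changing its length or moments. Likewise, two consecutive loops in a curve can be interchanged.

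Write
\[
\Omega^\circ=\{(p,q):\ p_-\le p\le p_+,\ -g_-(p)\le q\le g_+(p)\},\qquad G=g_++g_-.
\]
Here $p_-<0<p_+$, the functions $g_\pm$ are continuous and concave, and the width $G$ is positive on $(p_-,p_+)$.

We use the maximum principle in the form obtained in \cite[\S7]{Lok}. An optimal curve with nonconstant $y$ is an \emph{extremal} in the following sense. There are a polynomial $F$ of degree at most two, even in Martinet's case, and a Lipschitz curve $h=(h_1,h_2)$ on $\partial\Omega^\circ$ such that almost everywhere
\begin{equation}\label{eq:PMP}
h_1=F(y),\qquad \dot h_2=-F'(y)\,\dot x,\qquad \langle h,\dot\gamma\rangle=\|\dot\gamma\|=1.
\end{equation}
In the notation of \cite{Lok}, this means $H=1$ and $h_3=-F'(y)$.

Recall that $(\cos_\Omega\theta,\sin_\Omega\theta)$ parametrizes $\partial\Omega$ by twice the area of the swept sector. Write $\dot\gamma=(\cos_\Omega\theta,\sin_\Omega\theta)$ and $h=(\cos_{\Omega^\circ}\theta^\circ,\sin_{\Omega^\circ}\theta^\circ)$. Angles related by $\langle h,\dot\gamma\rangle=1$ satisfy $\cos_\Omega'\theta=-\sin_{\Omega^\circ}\theta^\circ$ and $\sin_\Omega'\theta=\cos_{\Omega^\circ}\theta^\circ$ wherever the derivatives exist, and the same holds with $\Omega$ and $\Omega^\circ$ exchanged \cite[Theorems 1 and 2]{Lok}. Along an extremal, $\dot\theta^\circ=-F'(y)$.

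The last condition in \eqref{eq:PMP} says that $\dot\gamma$ is an outer normal to $\Omega^\circ$ at $h$. Hence
\begin{equation}\label{eq:updown}
h_2=g_+(h_1)\ \text{ where }\dot y>0,\qquad h_2=-g_-(h_1)\ \text{ where }\dot y<0.
\end{equation}
If $p_-<h_1(t)<p_+$, then all outer normals at points near $h(t)$ have second components of the same strict sign, so $y$ is strictly monotone near $t$. Therefore
\begin{equation}\label{eq:turn}
F(y(t))\in\{p_-,p_+\}\quad\text{at every interior local extremum of } y(t).
\end{equation}

If $\deg F=2$, we write $F=E-\lambda(y-c)^2$ and obtain \eqref{eq:pendulum}. The change $(x,y,\Omega)\mapsto(-x,-y,-\Omega)$ reverses the sign of $\lambda$. We therefore assume $\lambda>0$. For $\lambda<0$, all definitions and statements are to be applied to $-\Omega$.

\begin{defn}
An extremal is an \emph{oscillation} if $\deg F=2$ and $p_-<E<p_+$. It is a \emph{rotation} if $\deg F=2$ and $E>p_+$, or if $\deg F=1$. Oscillations and rotations are called \emph{periodic} extremals. A curve parametrized by length is \emph{flat} if $\langle h^0,\dot\gamma\rangle=1$ almost everywhere for a constant $h^0\in\partial\Omega^\circ$, that is, if its control is constant or stays on one edge of $\Omega$.
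\end{defn}

A flat curve is already shortest in the plane, so its cut time is infinite. Small oscillations may be flat when $\Omega$ is a polygon. A rotation is never flat. Indeed, $\dot h=\dot\theta^\circ(-\dot y,\dot x)$ integrates to zero over a period and $\dot\theta^\circ$ keeps its sign, so a weighted mean of the control is zero.

By \cite[\S\S4, 8]{Lok}, the pair $(h,y)$ is periodic along a periodic extremal, and so is the control. We denote the least period of $(h,y)$ by $T$. During a period, $y$ passes once upwards and once downwards through a component $[a,b]$ of the set $\{p_-\le F\le p_+\}$. On these two passages \eqref{eq:PMP} and \eqref{eq:updown} give
\[
dx=-g_\pm'(F(y))\,|dy|.
\]
At an end $e\in\{a,b\}$ the point $h$ runs through a vertical edge of $\Omega^\circ$ of length $G(F(e))$, which may be zero. Meanwhile $\gamma$ traces a level segment with $\dot x=1/F(e)$. Thus the moments of one period are the integrals against the measure
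\begin{equation}\label{eq:measure}
-G'(F(y))\,dy\Big|_{[a,b]}+\sum_{e\in\{a,b\}}\sgn F(e)\,\frac{G(F(e))}{|F'(e)|}\,\delta_e.
\end{equation}

\begin{prop}\label{prop:moments}
Let $\gamma$ be one period of a periodic extremal with $\deg F=2$. Put $\nu=1$ for an oscillation and $\nu=\frac12$ for a rotation. Then
\begin{equation}\label{eq:moments}
m_\gamma(1)=X,\qquad m_\gamma(y-c)=0,\qquad m_\gamma\big((y-c)^2\big)=-D,
\end{equation}
where
\begin{equation}\label{eq:XD}
X=-\nu\lambda^{-1/2}I'(E),\qquad 2\lambda D=\int_a^bG(F)\,dy=\nu\lambda^{-1/2}I(E).
\end{equation}
The period is
\begin{equation}\label{eq:T}
T=EX+3\lambda D=EX+3\big(\tfrac12\nu I(E)\big)^{2/3}D^{1/3}.
\end{equation}
\end{prop}

\begin{proof}
Let $A=\int_a^bG(F)\,dy=\oint h_2\,dy$. The substitution $p=F(y)$, for which $|F'|=2\sqrt{\lambda(E-p)}$, gives $A=\nu\lambda^{-1/2}I(E)$. By \eqref{eq:PMP},
\begin{equation}\label{eq:parts}
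m_\gamma(F')=-\oint dh_2=0,\qquad m_\gamma(yF')=-\oint y\,dh_2=A,\qquad T=m_\gamma(F)+A.
\end{equation}
These identities give everything except the value of $X$. The same substitution in \eqref{eq:measure} yields
\[
X=-\nu\lambda^{-1/2}\left[\frac{G(p_-)}{\sqrt{E-p_-}}+\int_{p_-}^{\min(E,p_+)}\frac{G'(p)\,dp}{\sqrt{E-p}}-\frac{G(p_+)}{\sqrt{E-p_+}}\right],
\]
where the last term is present only for rotations. Integrating $I(E)=\int G(p)(E-p)^{-1/2}dp$ by parts and differentiating in $E$, we see that the bracket equals $I'(E)$.
\end{proof}

\begin{prop}\label{prop:Estar}
The function $I$ has a unique maximum point $E_*$ on $[p_-,p_+]$. Its derivative is continuous on $(p_-,p_+)$, positive on $(p_-,E_*)$, and negative on $(E_*,p_+)$.
\end{prop}

\begin{proof}
For $p_-<E<p_+$ the formula above can be written as
\[
\frac{I'(E)}{\sqrt{E-p_-}}=\frac{G(p_-)}{E-p_-}+\int_0^1\frac{G'\big(p_-+(E-p_-)s\big)}{\sqrt{1-s}}\,ds.
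\]
The right-hand side is continuous, and it is nonincreasing because $G$ is concave. It is positive near $p_-$, since $I(p_-)=0$ and $I(E)>0$ for $E>p_-$. If it takes the same value at $E_1<E_2$, then $G(p_-)=0$ and $G'$ is constant on $(p_-,E_2)$, so this value is positive. Hence it has at most one zero.
\end{proof}

\begin{defn}
An oscillation is \emph{direct} if $E\le E_*$, and \emph{retrograde} if $E>E_*$.
\end{defn}

By \eqref{eq:XD}, an oscillation is direct exactly when its drift $X$ is nonpositive. Thus a retrograde oscillation drifts in the direction opposite to that of small oscillations.

\section{The isoperimetric problem for loops}

For $p\in[p_-,p_+]$ the points $(p,g_+(p))$ and $(p,-g_-(p))$ lie in $\Omega^\circ$. Writing $\dot y^\pm=\max(\pm\dot y,0)$, we get
\begin{equation}\label{eq:pointwise}
\|\dot\gamma\|\ \ge\ p\,\dot x+g_+(p)\,\dot y^++g_-(p)\,\dot y^-\ =\ p\,\dot x+g_+(p)\,\dot y+G(p)\,\dot y^-.
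\end{equation}

\begin{lemma}\label{lem:cal}
Let $\gamma$ be a loop whose levels fill the interval $[a,b]$. If a polynomial $F$ maps $[a,b]$ into $[p_-,p_+]$, then
\[
\ell(\gamma)\ge m_\gamma(F)+\int_a^bG(F(y))\,dy.
\]
\end{lemma}

\begin{proof}
Put $p=F(y(t))$ in \eqref{eq:pointwise} and integrate. The term $g_+(F(y))\dot y$ integrates to zero. Restart the loop on the level $b$. It then descends to the level $a$, and since $G\ge0$, the last term contributes at least $\int_a^bG(F)\,dy$.
\end{proof}

We now minimize length among loops with given moments. The level of the ends is left free.

\begin{thm}\label{thm:iso}
Let $X,c\in\R$ and $D>0$. Let $L$ be the infimum of the lengths of loops with the moments \eqref{eq:moments}, and put
\[
\Lambda_\nu(E)=EX+3\big(\tfrac12\nu I(E)\big)^{2/3}D^{1/3}.
\]
Then
\[
L=\max_{p_-\le E\le p_+}\Lambda_1(E)\quad\text{if } X\le0,
\qquad
L=\min_{E\ge p_+}\Lambda_{1/2}(E)\quad\text{if } X>0.
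\]
One period of any direct oscillation, or of any rotation, is a shortest loop among all loops with the same moments of degree at most two.
\end{thm}

\begin{proof}
Put $\varphi_\nu(E,\lambda)=EX+\lambda D+\nu\lambda^{-1/2}I(E)$. Then $\min_{\lambda>0}\varphi_\nu(E,\lambda)=\Lambda_\nu(E)$. Let $\gamma$ be a loop with the moments \eqref{eq:moments}, and let $[a,b]$ be its interval of levels. We have $a<b$, because a curve lying on one level cannot satisfy \eqref{eq:moments} with $D\ne0$.

\emph{The case $X\le0$.} Fix $E\in(p_-,p_+)$. Put $\tilde c=\frac12(a+b)$, and choose $\tilde\lambda>0$ so that $\tilde F=E-\tilde\lambda(y-\tilde c)^2$ equals $p_-$ at $a$ and $b$. By \eqref{eq:moments},
\begin{equation}\label{eq:shift}
m_\gamma(\tilde F)=EX+\tilde\lambda D-\tilde\lambda X(\tilde c-c)^2.
\end{equation}
The last summand is nonnegative. So Lemma~\ref{lem:cal} gives $\ell(\gamma)\ge\varphi_1(E,\tilde\lambda)\ge\Lambda_1(E)$. This proves that $L\ge\max\Lambda_1$. If the moments are those of a direct oscillation with energy $E$, then $\Lambda_1(E)=T$ by \eqref{eq:T}, so its period is a shortest loop.

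\emph{The case $X>0$.} Now we keep the axis $c$ and change the energy. Choose $\tilde F=\tilde E-\tilde\lambda(y-c)^2$ with $\tilde\lambda>0$ so that $\tilde F$ maps $[a,b]$ onto $[p_-,p_+]$. Then $\tilde E\ge p_+$. Some subinterval of $[a,b]$ lying on one side of $c$ is also mapped onto $[p_-,p_+]$. Hence Lemma~\ref{lem:cal} gives
\begin{equation}\label{eq:rot}
\ell(\gamma)\ge\varphi_{1/2}(\tilde E,\tilde\lambda)
=\tilde EX+\tilde\lambda D+\frac12\int_{p_-}^{p_+}\frac{G(p)\,dp}{\sqrt{\tilde\lambda(\tilde E-p)}}.
\end{equation}
This proves that $L\ge\min\Lambda_{1/2}$. The function $(s,t)\mapsto(st)^{-1/2}$ is convex for $s,t>0$, so $\varphi_{1/2}$ is convex on $[p_+,\infty)\times(0,\infty)$. Suppose that the moments are those of a rotation with parameters $(E,\lambda)$. Equations \eqref{eq:XD} say precisely that $(E,\lambda)$ is a critical point of $\varphi_{1/2}$. It is therefore a global minimum, and $\ell(\gamma)\ge\varphi_{1/2}(E,\lambda)=T$.

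\emph{Rotations with $\deg F=1$.} This is Busemann's case \cite{Busemann}. Identities \eqref{eq:parts} give $m(1)=0$, $m(y)=A/F'$ and $T=2A$. Given a loop with these moments, take the affine $\tilde F$ with slope $\rho F'$, $\rho>0$, that maps its levels onto $[p_-,p_+]$. Lemma~\ref{lem:cal} bounds its length from below by $(\rho+\rho^{-1})A\ge T$.

\emph{Sharpness for all $X$ and $D$.} Scale the periodic extremal with energy $E$ and axis $c$ so that it has the given $D$, and let $X_E$ be its drift. Here $E\in(p_-,p_+)$ if $X\le0$, and $E>p_+$ if $X>0$. If $X_E=X$ for some $E$, we are done. Otherwise $X-X_E$ has a constant sign.

Let $X\le0$. Insert into the oscillation a level segment at height $c$ with displacement $X-X_E$. The new loop has the moments \eqref{eq:moments} and the length
\[
\Lambda_1(E)+(p_\pm-E)(X-X_E),
\]
where $\pm$ is the sign of $X-X_E$. Let $E\to p_\pm$. Then $X_E$ stays bounded. Indeed, for the sign $+$ we have $X_E<X$, and $I'$ is bounded above near $p_+$. For the sign $-$ we have $X<X_E<0$ near $p_-$. Thus $L\le\max\Lambda_1$.

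Let $X>0$. By \eqref{eq:XD}, $X_E\to0$ as $E\to\infty$, so $0<X_E<X$ for all $E>p_+$. Since $\Lambda_{1/2}'(E)=X-X_E$, the minimum of $\Lambda_{1/2}$ is at $p_+$. Insert a level segment at height $c$ as before, joining it to the rotation by two vertical segments. Their lengths tend to zero as $E\to p_+$, and we get $L\le\Lambda_{1/2}(p_+)$.
\end{proof}

This settles the problem for all values of the three moments. The case $D<0$ is obtained by passing to $-\Omega$. For $D=0$ a level segment is shortest. Moments that cannot be written in the form \eqref{eq:moments} have $m(1)=0\ne m(y)$, and they are realized by a suitably translated rotation with $\deg F=1$.

\section{The Engel group}

\begin{thm}\label{thm:Engel}
Let $\Omega$ be any convex compact set with the origin in its interior. Let $\gamma$ be a periodic extremal on the Engel group with period $T$.
\begin{enumerate}
\item[(a)] The extremal $\gamma$ is optimal on $[0,T]$ if and only if it is a rotation or a direct oscillation. For a retrograde oscillation, $\tcut<T$.
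\item[(b)] For a rotation or a direct oscillation, $\tcut=T$, with two exceptions. If $\gamma$ is flat, then $\tcut=\infty$. If $\Omega$ is a triangle and $\gamma$ is a rotation that starts with a level segment of duration $\sigma>0$, then $\tcut=T+\sigma$.
\end{enumerate}
\end{thm}

Optimal curves may have corners when $\Omega$ is not strictly convex. So a Maxwell point does not by itself bound the cut time, and we use the following lemma instead.

\begin{lemma}\label{lem:three}
Let $\gamma$ be optimal on the Engel group or in Martinet's problem. Suppose that $\gamma$ consists of finitely many pieces on each of which $y$ is strictly monotone or constant. If every level in some open interval is attained at least three times, then $\gamma$ is flat.
\end{lemma}

\begin{proof}
Choose a level $\eta\ne0$ in this interval that differs from the levels of the ends of the pieces and from all their half-sums. Let $t_1<t_2<t_3$ be consecutive instants with $y=\eta$. The function $y-\eta$ changes sign at each of them. Interchange the loops $\gamma|_{[t_1,t_2]}$ and $\gamma|_{[t_2,t_3]}$. The new curve is also optimal, so it satisfies \eqref{eq:PMP} with some $\tilde F$ and $\tilde h$.

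Its coordinate $y$ has a local extremum at $t_1$. By \eqref{eq:turn}, $\tilde F(\eta)\in\{p_-,p_+\}$. All levels near $\eta$ are attained, so $p_-\le\tilde F\le p_+$ near $\eta$. Hence $\tilde F'(\eta)=0$.

In Martinet's case $\tilde F$ is even and $\eta\ne0$, so $\tilde F$ is constant. In the Engel case, let $a'<\eta<b'$ be the extreme levels of the two loops. By \eqref{eq:turn}, $\tilde F(a')$ and $\tilde F(b')$ lie in $\{p_-,p_+\}$. If $\tilde F$ were nonconstant, both values would differ from $\tilde F(\eta)$. They would then be equal, and $\eta=\frac12(a'+b')$, which was excluded. Thus $\tilde F$ is constant in both cases, and so is $\tilde h$. The control of $\gamma$ is a rearrangement of the new control, so $\gamma$ is flat.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Engel}]
(a) Every competitor of $\gamma|_{[0,T]}$ is a loop with the same moments. So rotations and direct oscillations are optimal on $[0,T]$ by Theorem~\ref{thm:iso}.

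Let $\gamma$ be one period of a retrograde oscillation, so that $X>0$. Translate it to have $c=0$ and the levels $[-b,b]$. We construct a shorter loop with the same moments that meets the initial level of $\gamma$.

For small $\tau$ we modify the loop at one of the levels $\pm b$ as follows. If $\tau\le0$, we insert there a level segment with displacement $\tau$. If $\tau>0$, we remove a piece with displacement $-\tau$ whose ends lie on one level. When $G(p_-)>0$, this piece is a part of the level segment. When $G(p_-)=0$, it is a small cap. Such a cap exists because the density $-G'(F)$ in \eqref{eq:measure} is then negative near $\pm b$. In all cases we add to \eqref{eq:measure} a measure of constant sign and total mass $\tau$. Its moments are continuous in $\tau$, and its support shrinks to the chosen level as $\tau\to0$.

Make this modification with $\tau_1$ at the top and $\tau_2$ at the bottom, and call the result $\gamma_1$. Equality holds in \eqref{eq:pointwise} along $\gamma_1$ with $p=F(y)$. The loop $\gamma_1$ descends once through a subinterval of $[-b,b]$. Hence by \eqref{eq:XD},
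\begin{equation}\label{eq:len1}
\ell(\gamma_1)\le m_{\gamma_1}(F)+2\lambda D.
\end{equation}
Put $X_1=m_{\gamma_1}(1)$, $M=m_{\gamma_1}(y)$ and $D_1=-m_{\gamma_1}(y^2)+M^2/X_1$. Up to errors $o(|\tau_1|+|\tau_2|)$,
\[
X_1=X+\tau_1+\tau_2,\qquad M=b(\tau_1-\tau_2),\qquad
\frac{D_1}{X_1^3}=\frac{D}{X^3}-\frac{b^2X+3D}{X^4}\,(\tau_1+\tau_2).
\]
Let $\tau_1=\tau>0$ be small. By the intermediate value theorem there is $\tau_2=-\tau+o(\tau)$ such that $D_1/X_1^3=D/X^3$. Then
\[
X_1=\rho X,\qquad D_1=\rho^3D,\qquad \rho=1+o(\tau),\qquad M=2b\tau+o(\tau).
\]
Shift $\gamma_1$ vertically by $-M/X_1$ and scale it by $1/\rho$. The resulting loop $\gamma_2$ has the same moments as $\gamma$. Since $\rho^2+2/\rho=3+O((\rho-1)^2)$, inequality \eqref{eq:len1} gives
\[
\ell(\gamma_2)\le EX+\lambda D\Big(\rho^2+\frac2\rho\Big)-\frac{\lambda M^2}{\rho^2X}
=T-\frac{4\lambda b^2}{X}\,\tau^2+o(\tau^2)<T.
\]
The lowest level of $\gamma_2$ is $-b-2b\tau/X+o(\tau)<-b$, and its highest level tends to $b$. So $\gamma_2$ can be restarted on any level in $[-b,0]$. For an initial level in $[0,b]$, exchange the roles of the top and the bottom. Thus $\gamma$ is not optimal on $[0,T]$. Since the distance is continuous, $\tcut<T$.

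(b) We may assume that $\gamma$ is not flat. By (a), $\tcut\ge T$. Let $\sigma\ge0$ be the duration of the level segment with which $\gamma$ starts. On $[0,t]$ with $t>T+\sigma$, a whole interval of levels is attained three times. So $\tcut\le T+\sigma$ by Lemma~\ref{lem:three}. This completes the proof if $\sigma=0$.

Let $\sigma>0$. Let $e\in\{a,b\}$ be the initial level and $e'$ the other end of $[a,b]$. Then $G(F(e))>0$. For $0<\varepsilon\le\sigma$ the arc $\gamma|_{[0,T+\varepsilon]}$ consists of a level segment, a loop $\beta$ going from $e$ to $e'$ and back, and another level segment. The total displacement $\Delta x$ of the two segments satisfies
\begin{equation}\label{eq:long}
|\Delta x|\,|F'(e)|>G(F(e)).
\end{equation}

Suppose first that $\Omega$ is a triangle and $\gamma$ is a rotation. Then $\Omega^\circ$ is a triangle with a vertical side, so $g_\pm$ are affine and $G(F(e'))=0$. Take the polynomial $\tilde F$ of degree at most two that agrees with $F$ at $a$ and $b$ and for which $\tilde F'(e)$ has the sign of $F'(e)$ and the modulus $G(F(e))/|\Delta x|$. We have $|\tilde F'(e)|<|F'(e)|$, and the sum of the derivatives at $a$ and $b$ is unchanged. So $\tilde F'\ne0$ on $[a,b]$. Our arc is then one period of a rotation with the polynomial $\tilde F$, and it is optimal by (a). Hence $\tcut=T+\sigma$.

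In the remaining cases suppose that the arc is optimal. Move the first level segment to the end. The new curve is optimal, so it satisfies \eqref{eq:PMP} with some $\tilde F$ and $\tilde h$. On a level segment $\tilde h_1\dot x=1$, so $\tilde F(e)=F(e)$. We also have $\tilde F(e')=F(e')$. If $\beta$ contains a level segment at $e'$, the reason is the same. If it does not, then \eqref{eq:updown} and the continuity of $h$ and $\tilde h$ give $G(\tilde F(e'))=G(F(e'))=0$, and $G$ has at most one zero because $G(F(e))>0$. Therefore
\[
\tilde F-F=\kappa(y-a)(y-b).
\]
By \eqref{eq:updown}, $\tilde h_2=h_2$ at both ends of $\beta$. So \eqref{eq:PMP} gives $m_\beta(\tilde F')=m_\beta(F')$, that is,
\[
\kappa\,m_\beta(2y-a-b)=0.
\]
For an oscillation, $2y-a-b=2(y-c)$ has zero moment over the period and nonzero moment over the level segment at $e$. So its moment over $\beta$ is nonzero. For a rotation, \eqref{eq:measure} gives
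\[
m_\beta(2y-a-b)=-\int_a^bG'(F)\,(2y-a-b)\,dy+(e'-e)\sgn F(e')\,\frac{G(F(e'))}{|F'(e')|}.
\]
Since $G'$ is nonincreasing, each term is zero or has the sign of $F'$. Both vanish only if $G$ is affine and $G(F(e'))=0$, and then $\Omega$ is a triangle. Hence $\kappa=0$ and $\tilde F=F$. Along the joined level segment, $\tilde h_2$ changes by $|\Delta x|\,|F'(e)|$, while $\tilde h$ stays on an edge of length $G(F(e))$. This contradicts \eqref{eq:long}.
\end{proof}

\begin{example}
For the unit disc, $E=E_*$ gives the closed figure-eight elastica. We recover the part of the theorem of Ardentov and Sachkov \cite{AS15} in which the cut time equals the period.

For $\Omega=\{|u_1|+|u_2|\le1\}$, which corresponds to the standard generators of the discrete Engel group, $G\equiv2$ and $I(E)=4\sqrt{E+1}$ on $[-1,1]$. There are no retrograde or flat oscillations, so every periodic extremal has $\tcut=T$.

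For $\Omega=[-1,1]^2$ we have $G=2(1-|p|)$ and $I(E)=\frac83\big((E+1)^{3/2}-2E^{3/2}\big)$ on $[0,1]$, so $E_*=\frac13$. Oscillations have $\tcut=\infty$ for $E\le0$, $\tcut=T$ for $0<E\le\frac13$, and $\tcut<T$ for $\frac13<E<1$.
\end{example}

\section{Martinet's problem}

Here $F=E-\lambda y^2$. If an extremal starts on the plane $y=0$, then $E=h_1(0)\le p_+$. So such a periodic extremal is an oscillation. The threshold $E_*$ plays no role in this problem.

\begin{thm}\label{thm:Martinet}
Consider Martinet's problem with any convex compact set $\Omega$ containing the origin in its interior.
\begin{enumerate}
\item[(a)] An oscillation starting on the plane $y=0$ first returns to this plane at the instant $T/2$. It is optimal on $[0,T/2]$, and if it is not flat, then $\tcut=T/2$.
\item[(b)] A rotation with any initial point has $\tcut=T$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The measure \eqref{eq:measure} is even. So each of the two loops into which the level $0$ divides the period has $m(1)=X/2$ and $m(y^2)=-D/2$. By \eqref{eq:PMP}, each has duration $m(F)+\int_0^bG(F)\,dy=T/2$.

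Take a competitor of one of these loops, and let $r>0$ be the maximum of $|y|$ on it. Its levels contain $[0,r]$ or $[-r,0]$. Apply Lemma~\ref{lem:cal} to $\tilde F=E-\tilde\lambda y^2$, where $\tilde F(r)=p_-$. The length of the competitor is at least
\[
\tfrac12\big(EX+\tilde\lambda D+\tilde\lambda^{-1/2}I(E)\big)\ge\tfrac12\Lambda_1(E)=T/2.
\]

Suppose that the oscillation is optimal slightly beyond $T/2$. Replace its first loop by a copy of the second. The new curve is optimal, and it attains three times every level close to $0$ on one side. By Lemma~\ref{lem:three} it is flat. The pendulum sweeps the same arc during both loops, so they have the same controls in opposite order. Hence the oscillation is flat.

(b) A rotation has $X>0$ and $m(y^2)=-D<0$, so $y$ is nonconstant on every competitor. Inequality \eqref{eq:rot} with $c=0$ uses only the moments of $1$ and $y^2$. Hence $\tcut\ge T$. The opposite inequality is proved as in Theorem~\ref{thm:Engel}(b). Triangles are no exception here: the even polynomial $\tilde F-F$ vanishes at $a$ and $b$, where $a^2\ne b^2$, so it is zero.
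\end{proof}

A curve that is optimal in Martinet's problem is optimal on the Engel group. After translating $c$ to $0$, we get a lower bound that also applies to retrograde oscillations.

\begin{corollary}\label{cor:half}
On the Engel group, every arc of an oscillation along which $y-c$ does not change sign is optimal.
\end{corollary}

\section{Retrograde oscillations}

We return to the Engel group. Call $\Omega$ \emph{regular} if $\partial\Omega$ is $C^2$ with positive curvature. Then $\Omega^\circ$ is also regular, the correspondence $\theta\mapsto\theta^\circ$ is a $C^1$ diffeomorphism, and extremals are $C^1$ curves. Moreover, $g_\pm''\le-k$ on $(p_-,p_+)$ for some $k>0$. Near $p_+$ the function $-G'(p)$ is bounded below by a positive multiple of $(p_+-p)^{-1/2}$. So $I'(E)\to-\infty$ as $E\uparrow p_+$. Thus $E_*<p_+$, and retrograde oscillations exist.

\begin{thm}\label{thm:near}
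Let $\Omega$ be regular. Fix $\lambda=1$, an initial angle $\theta^\circ(0)$ with
\[
p_-<p_0=\cos_{\Omega^\circ}\theta^\circ(0)<E_*,
\]
and the sign of $\dot\theta^\circ(0)$. Consider the oscillation with energy $E>E_*$ and these data, starting from the identity of the Engel group. If $E$ is sufficiently close to $E_*$, then $z(\tcut)=0$. As $E\downarrow E_*$,
\[
(T-\tcut)^3\sim6X\,\frac{d\theta^\circ}{d\theta}\bigg|_{t=0},\qquad\text{where } X=-I'(E)\to0.
\]
\end{thm}

\begin{proof}
Let $\gamma$ be one period, and let $\beta=\gamma|_{[0,T-\delta]}$ with small $\delta>0$. On the omitted piece $\gamma|_{[T-\delta,T]}$ the coordinate $y$ runs monotonically through an interval $J$, and $dx=-g'(F)|dy|$, where $g$ is one of $g_\pm$. Translate the plane so that $J$ is centered at $0$. Then $F=E-(y-c)^2$, and $|c|\to\sqrt{E_*-p_0}>0$ as $(E,\delta)\to(E_*,0)$. We have
\begin{equation}\label{eq:mbeta}
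m_\beta(P)=m_\gamma(P)+\int_Jg'(F)\,P\,dy.
\end{equation}
The level $0$ is now midway between the levels of the ends of $\beta$, so the coordinate $z$ of the original trajectory is $z(T-\delta)=-m_\beta(y)$. Integration by parts gives
\[
m_\beta(y)=cX+\frac12\int_J\Big(\frac{|J|^2}4-y^2\Big)g''(F)F'\,dy
=c\Big(X-\frac{1+o(1)}6\,|g''(p_0)|\,|J|^3\Big).
\]
So for $E$ close to $E_*$ we can choose $\delta=\delta(E)\to0$ such that
\begin{equation}\label{eq:delta}
m_\beta(y)=0,\qquad |g''(p_0)|\,|J|^3\sim6X.
\end{equation}
We claim that $\tcut=T-\delta$.

The inequality $\tcut\le T-\delta$ is the usual Maxwell argument, as in \cite{AS15}. Reverse the order of the controls on $\beta$. This keeps the ends and the length, and it replaces $m_\beta(P(y))$ by $m_\beta(P(-y))$. By \eqref{eq:delta} the moments of degree at most two are unchanged. The new arc arrives with velocity $\dot\gamma(0)=\dot\gamma(T)\ne\dot\gamma(T-\delta)$. If it is continued along $\gamma$, we get a curve with a corner, which cannot be optimal.

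It remains to show that $\beta$ is optimal. Let $\tilde\beta$ be a competitor, with levels $[\tilde a,\tilde b]\supset J$. Choose $\rho>0$ and $\tilde c$ so that $\tilde F=E-\rho^2(y-\tilde c)^2$ equals $p_-$ at $\tilde a$ and $\tilde b$. Note that $\rho|J|\le2\sqrt{E-p_-}$. Complete $\tilde\beta$ to a loop by the omitted piece. Estimate the integral of the right-hand side of \eqref{eq:pointwise} over this loop as in Lemma~\ref{lem:cal}, and subtract its integral over the omitted piece. This gives
\[
\ell(\tilde\beta)\ge\mathcal L(\rho,\tilde c):=m_\beta(\tilde F)+\rho^{-1}I(E)-\int_Jg(\tilde F)\,dy.
\]
For $\beta$ itself equality holds, so $\ell(\beta)=\mathcal L(1,c)$. Since $m_\beta(y)=0$ and $J=-J$, the function $\mathcal L$ is even in $\tilde c$. We may therefore assume that $c\tilde c\ge0$. Using \eqref{eq:shift}, \eqref{eq:mbeta} and $D=I(E)/2$, we find
\begin{multline*}
\mathcal L(\rho,\tilde c)-\mathcal L(1,c)=I(E)\Big(\frac1\rho+\frac{\rho^2}2-\frac32\Big)-X\rho^2(\tilde c-c)^2\\
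+\int_J\Big[g(F)+g'(F)(\tilde F-F)-g(\tilde F)\Big]dy.
\end{multline*}
The first term is at least $\frac12I(E)(\rho-1)^2$. Since $g''\le-k$, the integral is at least $\frac k2|J|\mu^2$, where
\[
\mu=c^2-\rho^2\tilde c^2+\tfrac1{12}(1-\rho^2)|J|^2
\]
is the mean value of $\tilde F-F$ on $J$. For the middle term, $c\tilde c\ge0$ gives
\[
\rho|\tilde c-c|\le|\rho\tilde c-c|+|c|\,|\rho-1|\le\frac{|\rho^2\tilde c^2-c^2|}{|c|}+|c|\,|\rho-1|.
\]
As $\rho|J|$ is bounded, it follows that $\rho^2(\tilde c-c)^2\le C\big(\mu^2+(\rho-1)^2\big)$. The constant $C$ depends neither on the competitor nor on $E$ near $E_*$. Consequently
\[
\ell(\tilde\beta)-\ell(\beta)\ge\big(\tfrac12I(E)-CX\big)(\rho-1)^2+\big(\tfrac k2|J|-CX\big)\mu^2.
\]
By \eqref{eq:delta}, $X=O(|J|^3)$, so both coefficients are positive for $E$ close to $E_*$. The claim is proved.

Finally, we have $g'=\mp\cos_\Omega\theta/\sin_\Omega\theta$ at the point $p=\cos_{\Omega^\circ}\theta^\circ$. The differentiation rules of convex trigonometry give
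\[
\frac{d}{d\theta}\,\frac{\cos_\Omega\theta}{\sin_\Omega\theta}=-\frac1{\sin_\Omega^2\theta},\qquad\frac{dp}{d\theta^\circ}=-\sin_\Omega\theta.
\]
Hence $|g''|\,|\sin_\Omega\theta|^3=d\theta/d\theta^\circ$. Since $|J|\sim|\sin_\Omega\theta(0)|\,\delta$, the asymptotic formula follows from \eqref{eq:delta}.
\end{proof}

Following \cite{AH}, we call a structure \emph{equioptimal} if, for every extremal $\gamma$, the cut time of $t\mapsto\gamma(t+s)$ does not depend on $s$. The sub-Riemannian Engel and Cartan groups are equioptimal \cite{AS15,AH}, and the same was conjectured for sub-Riemannian jet spaces in \cite{BDM}.

\begin{thm}\label{thm:rigidity}
Let $\Omega$ be regular. The sub-Finsler Engel group is equioptimal if and only if $\Omega$ is bounded by an ellipse centered at the origin.
\end{thm}

\begin{proof}
Suppose that the group is equioptimal. Any two angles allowed in Theorem~\ref{thm:near} occur on one oscillation with a given energy $E\in(E_*,p_+)$. So $d\theta^\circ/d\theta$ is constant on the part of $\partial\Omega^\circ$ where $p_-<p<E_*$.

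Let $\bar p$ be the maximum point of $G$. Since $G'>0$ on $(p_-,\bar p)$, we have $I'(\bar p)>0$, that is, $\bar p<E_*$. By continuity, $d\theta^\circ/d\theta$ is constant on $\partial\Omega^\circ\cap\{p\le\bar p\}$. The extremals with $\lambda<0$ show in the same way that it is constant on $\partial\Omega^\circ\cap\{p\ge\bar p\}$. Thus $d\theta^\circ/d\theta\equiv\omega^2>0$. Differentiating twice, we obtain
\[
\cos_\Omega''\theta=-\omega^2\cos_\Omega\theta,\qquad\sin_\Omega''\theta=-\omega^2\sin_\Omega\theta.
\]
So $\partial\Omega$ is an ellipse centered at the origin.

Conversely, such an ellipse is taken to the unit circle by a linear map $(x,y)\mapsto(\alpha_1x+\alpha_2y,\alpha_3y)$. Curves with equal ends and equal moments of degree at most two keep this property under such a map. So the problem is equivalent to the sub-Riemannian one, which is equioptimal by \cite{AS15}; see \cite[\S1.2]{AH}.
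\end{proof}

In the sub-Riemannian case every cut point of the identity lies in the set $\{yz=0\}$ \cite{AS15,AS17}. So do the cut points found in Theorems~\ref{thm:Engel} and~\ref{thm:near}. The next example shows that this is not a general rule, even for norms.

\begin{example}
Let $\Omega^\circ$ be the parallelogram with vertices $\pm(103,19)$ and $\pm(-65,19)$. Then $\|(0,1)\|=19$ and $\|(-1,1)\|=84$. Take the oscillation with $F=97-2y^2$ that starts upwards from the level $8$. It alternates between vertical segments and segments with $dx=-dy$, beginning with a vertical one. The first five switchings occur at the levels
\[
(\eta_1,\dots,\eta_5)=(9,\,10,\,4,\,-4,\,-10).
\]
Let $t_0$ and $t_1$ be the first instants at which $y=0$ and $y=-10$. By Corollary~\ref{cor:half}, $\tcut\ge t_0$. We show that $\tcut\le t_1$.

Stop the curve shortly after $t_1$. Vary the levels $\eta_i$, keeping the directions of the six segments and the levels of the ends. If $\Pi'=P$, then
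\[
m(P)=\sum_i(-1)^{i+1}\Pi(\eta_i)+\mathrm{const}.
\]
The three constraints $m(y^j)=\mathrm{const}$, $j=0,1,2$, have independent differentials. The length is an affine function of $\eta$ with gradient $(-65,103,65,-65,-103)$, which is also the gradient of $m(F)$ at our curve. The Hessian of the Lagrange function $\ell-m(F)$ is
\[
4\big(9\xi_1^2-10\xi_2^2+4\xi_3^2+4\xi_4^2-10\xi_5^2\big).
\]
The vector $\xi=(168,181,82,120,51)$ satisfies $\sum_i(-1)^{i+1}\eta_i^j\xi_i=0$ for $j=0,1,2$, so it is tangent to the constraints. On this vector the bracket equals $-15108$. Hence the curve is not optimal.

Thus the cut point lies on the first descent, at a level $s\in[-10,0]$. Now translate the initial point to the origin. At the cut point $y=s-8\ne0$. A direct computation gives $z=\frac12(27-5s)$ if $-4\le s\le0$, and $z=\frac12(75+7s)$ if $-10\le s\le-4$. In both cases $z>0$.
\end{example}

\section{The Cartan group}

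On the Cartan group, an optimal curve that is not a straight line satisfies \eqref{eq:PMP} after a suitable rotation of the plane together with $\Omega$; see \cite[\S6]{Lok}. We classify extremals by means of the rotated set. Rotations of the plane induce automorphisms of the Cartan group, and the Engel group is its quotient by a central subgroup. So an arc that is optimal on the Engel group is also optimal on the Cartan group.

\begin{corollary}\label{cor:Cartan}
On the Cartan group, rotations and direct oscillations have $\tcut\ge T$ for every $\Omega$. If $\Omega$ is strictly convex, then every periodic extremal has $\tcut<3T$.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:Engel}. For the second, choose a level in $(a,b)$ that is crossed twice during $(0,T)$. It cuts the extremal into loops of two alternating kinds $U$ and $V$. An arc $UVUVU$ is completed before the instant $3T$. The loops $U$ and $V$ commute in the Engel group, so their commutator in the Cartan group is central. Hence $(UV)U(VU)$ and $(VU)U(UV)$ have the same endpoint and the same length. The second curve has a corner between two copies of $U$. It is not optimal, because for strictly convex $\Omega$ the control of an extremal is continuous.
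\end{proof}

\begin{corollary}
Let $\Omega$ be regular. On the Engel group and on the Cartan group, the extremals with $\tcut=\infty$ are exactly the straight lines and the extremals given by separatrices of the pendulum.
\end{corollary}

\begin{proof}
A regular set has no edges, so no periodic extremal is flat. Periodic extremals therefore have finite cut time by Theorem~\ref{thm:Engel} and Corollary~\ref{cor:Cartan}. The remaining extremals are straight lines, which are flat, and separatrices. The right-hand side of \eqref{eq:pendulum} is a $C^1$ function of $\theta^\circ$. So a separatrix is a locally uniform limit of rotations whose periods tend to infinity. Each of its arcs is a limit of optimal arcs, and is therefore optimal.
\end{proof}

\end{document}
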